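# Eight Samples Suffice: Exact Asymptotics for Learning Large Gaussian Trees with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a tree on $p$ nodes can be learned from a number $n$ of samples that stays fixed as $p\to\infty$. The model is the Gaussian free field on the tree, the real-valued counterpart of the homogeneous zero-field Ising model of Tandon, Tan, and Zhu [IEEE J. Sel. Areas Inf. Theory, 2020]. For a uniformly random tree, all pairwise distances can be estimated with error negligible against the diameter if and only if $n\ge8$. For every $n$, we find the order of the optimal error probability for separating the edges from the pairs at distance more than $\ell$. For $n=8$ we obtain its exact asymptotics: at $\ell=x\sqrt{p/\log p}$, the optimal success probability tends to $\exp(-6/x^2)$. Additive Gaussian noise changes neither the threshold nor this constant. Over all trees of diameter at least $p^{1/D}$, where $D>1$, the number of samples needed is exactly $\lfloor4D\rfloor+1$.

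## I. Introduction

Among graphical models [1], trees are the class for which learning is best understood. The Chow-Liu algorithm [2] computes the maximum likelihood (ML) tree, and its error exponent is known for discrete [3] and Gaussian [4] variables. Tandon, Tan, and Zhu [5] obtained the exact asymptotics of the error probability for Ising trees that are known to be homogeneous and free of external fields. Their method requires the number of nodes $p$ to be fixed, and they ask what happens in high dimensions. The high-dimensional guarantees in the literature use at least of order $\log p$ samples, whether the goal is the edge set or the pairwise correlations [6]–[8].

In this paper, we treat the most extreme high-dimensional regime, in which $n$ is fixed and $p$ grows. Over a binary alphabet, $n$ samples merely sort the nodes into $2^n$ classes. We therefore keep the energy function, the side information, and the decoder of [5], and let the variables be real. No parameter of the model is scaled with $p$.

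The edge set cannot be recovered exactly in this regime. Nevertheless, *eight* samples determine the large-scale geometry of a typical tree, however many nodes it has, while no estimator succeeds with seven. We find the finest achievable resolution for every $n$, including its logarithmic factor, and show that the ML tree has no edge that is wrong on a larger scale. At the critical value $n=8$, we compute the optimal error probability up to a factor $1+o(1)$. We also find the exact number of samples needed in the worst case over trees of a given diameter.

These results have a geometric explanation. The samples place the nodes in $\mathbb R^n$. If two nodes that are distant in the tree land next to each other, they close a long cycle, and the data do not reveal which link of that cycle is missing. We show that this is the only obstruction to learning.

Sec. II describes the model and the error criteria. Sec. III presents the error probability for general $n$ and the sample threshold, and compares them with earlier work. Sec. IV gives the exact asymptotics. Secs. V and VI treat noisy samples and arbitrary trees, and Sec. VII lists open questions. All proofs are in the appendices.

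## II. Preliminaries and Problem Statement

We identify a tree $T$ on $\{1,\dots,p\}$ with its edge set. For a pair $f=\{i,j\}$, we write $d_T(f)=d_T(i,j)$ for the length of the path from $i$ to $j$. The graph $T^\ell$ consists of the pairs with $d_T(f)\le\ell$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\varphi_t$ is the density of $\mathcal N(0,tI_n)$, and $\varphi:=\varphi_1$.

### A. System Model

Consider the distribution

$$P_T(\mathbf x)\propto\exp\Big(-\beta\sum_{\{i,j\}\in T}(x_i-x_j)^2\Big).\tag{1}$$

On $\{0,1\}^p$, this is the model of [5] with crossover probability $1/(1+e^\beta)$. We take $\mathbf x\in\mathbb R^p$. The side information consists of two properties.

- **P1 (Zero external field):** Only differences enter the energy. The value $x_1$ is independent of the differences, and its law does not depend on $T$. One may take $x_1=0$.
- **P2 (Homogeneity):** All edges have the same known coupling. We choose units so that $\beta=1/2$.

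Thus the differences across the edges are independent standard Gaussians. This is the Gaussian free field on $T$. It is also the Brownian model of trait evolution [9], with every node observed.

Given $n$ independent samples, let $X_i\in\mathbb R^n$ collect the values at node $i$. Put $X_f:=X_i-X_j$ for $f=\{i,j\}$; the sign never matters. Then $X_f\sim\mathcal N(0,d_T(f)I_n)$, and the density of $(X_i-X_1)_{i\ge2}$ is

$$\prod_{e\in T}\varphi(x_e).\tag{2}$$

### B. Problem Statement

Except in Sec. VI, $T$ is uniform over the $p^{p-2}$ labelled trees. Its diameter and its typical distances are then of order $\sqrt p$.

The first problem is to learn the edges *at resolution* $\ell$. The estimator returns a graph $\widehat G$ that must contain every edge and no pair at distance more than $\ell$. The optimal error probability is

$$\varepsilon^*(\ell):=\inf_{\widehat G}\Big[1-\mathbb P\big(T\subseteq\widehat G\subseteq T^\ell\big)\Big].\tag{3}$$

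The case $\ell=1$ is exact recovery.

The second problem is to estimate all the distances $d_T(i,j)=\operatorname{Var}(x_i-x_j)$ with error $o(\sqrt p)$. By polarization, this is equivalent to estimating the covariance matrix of $(x_i-x_1)_i$ entrywise to the same accuracy.

## III. Maximum Likelihood Estimation and the Sample Threshold

By (2), the ML estimate is the Euclidean minimum spanning tree

$$T_{\rm ML}=\arg\min_{T'}\sum_{f\in T'}|X_f|^2.\tag{4}$$

For binary data this is the rule of [5, Thm. 1]. Let $\varepsilon_{\rm ML}(\ell):=\mathbb P(T_{\rm ML}\not\subseteq T^\ell)$. For problem (3) we use the threshold graph

$$\widehat G:=\{f:|X_f|\le r_0\},\qquad r_0^2:=4(n+1)\log p.\tag{5}$$

### A. Error probability for a fixed number of samples

Define

$$\mu_n(\ell):=\frac p{\ell^2}\times\begin{cases}1,&n\le7,\\ 1/\log\ell,&n=8,\\ (\ell^{-1}\log\ell)^{(n-8)/2},&n\ge9.\end{cases}\tag{6}$$

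**Theorem 1.** *For each $n\ge1$ there are constants $c,C>0$ such that, for all large $p$ and $2\le\ell\le\sqrt p$, both $\varepsilon^*(\ell)$ and $\varepsilon_{\rm ML}(\ell)$ lie between $c\min\{1,\mu_n(\ell)\}$ and $C\min\{1,\mu_n(\ell)\}$. Both tend to one if $\mu_n(\ell)\to\infty$.*

*Proof:* See Appendix C. ∎

The theorem gives the following orders.

| Samples | Critical resolution | Error probability at $\ell=\sqrt p$ |
|---|---|---|
| $n\le7$ | $\sqrt p$, the diameter | $1$ |
| $n=8$ | $\sqrt{p/\log p}$ | $1/\log p$ |
| $n\ge9$ | $p^{2/(n-4)}(\log p)^{(n-8)/(n-4)}$ | $(p^{-1/2}\log p)^{(n-8)/2}$ |

### B. Learning the distances

Shortest paths in $\widehat G$ skip nodes, so we measure the length of a walk by how much the data oscillate along it. For a real sequence $(y_t)$, let $\nu_R(y)$ be the largest $k$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$ with $|y_{t_i}-y_{s_i}|>R$ for all $i$. Set

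$$\widehat d(i,j):=\frac{R^2}2\min\big\{\nu_R(\text{first sample along }W):W\text{ a walk in }\widehat G\text{ from }i\text{ to }j\big\}.\tag{7}$$

The count $\nu_R$ is found greedily, by restarting whenever the running range exceeds $R$. Hence (7) is a shortest path problem on $O(p^3)$ states, each recording a node and the running minimum and maximum.

**Theorem 2.**

*(a) Let $n\ge8$ and $R=p^{1/4}(\log p)^{-1/10}$. Then $p^{-1/2}\max_f|\widehat d(f)-d_T(f)|\to0$ in probability. The same holds with $\widehat d$ replaced by the metric of a tree drawn from the posterior distribution.*

*(b) Let $n\le7$. There are $c,C>0$ such that every estimator $\widetilde d$ satisfies, for $0<\delta\le1/3$,*

$$\limsup_{p\to\infty}\mathbb P\Big(\max_f|\widetilde d(f)-d_T(f)|\le\delta\sqrt p\Big)\le C\delta^2,\qquad\liminf_{p\to\infty}\mathbb P\Big(|\widetilde d(1,2)-d_T(1,2)|\ge\frac{\sqrt p}6\Big)\ge c.$$

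*Proof:* See Appendix D. ∎

Thus seven samples do not suffice for even one prescribed distance, while eight suffice for all of them at once.

### C. Comparison with the classical Chow-Liu algorithm

Without side information, one estimates a mean and a variance at each node and ranks the pairs by their squared sample correlations. The resulting tree $T_{\rm CL}$ depends on the law of $x_1$. We consider the diffuse limit, which corresponds to the translation invariance of (1).

**Proposition 1.** *Fix $p$ and $n\ge3$, and let $x_1\sim\mathcal N(0,s^2)$. As $s\to\infty$, the pair $(T,T_{\rm CL})$ for $n$ samples converges in law to the pair $(T,T_{\rm ML})$ for $n-2$ samples.*

*Proof:* See Appendix E. ∎

In [5], side information was found not to improve the error exponent. In the limit above it is worth exactly two samples, and the Chow-Liu algorithm needs ten.

### D. Comparison with related work

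Ghosh *et al.* [10] learn general networks from a growing number of free field samples. Moharrami, Moore, and Xu [11] recover a planted uniform tree from conditionally independent edge weights, which have no underlying geometry.

The closest results concern continuum objects. Eight is the critical dimension for double points of super-Brownian motion (Dawson, Iscoe, and Perkins [12]). Croydon [13] showed that in dimension at least eight, a Brownian spatial tree can be recovered from its range through the Hausdorff measure of arcs. Theorem 2(a) is a finite, labelled, and algorithmic counterpart of his theorem. Pemantle, Peres, Pitman, and Yor [14] note that a Brownian path is recovered from its range by quadratic variation in dimension at least four, whereas in dimension three a loop can be reversed. The estimator (7) and our converse develop these two ideas.

These works do not address error probabilities. To our knowledge, the converse for $n\le7$, the optimal rates, the exact asymptotics, and the worst-case threshold below are new.

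## IV. The Critical Sample Size: Exact Asymptotics

Define

$$\lambda=\lambda(p,\ell):=\frac{12}{\log p}\int_{\ell/\sqrt p}^\infty t^{-3}e^{-t^2/2}\,dt.\tag{8}$$

**Theorem 3.** *Let $n=8$. Uniformly in $1\le\ell\le\sqrt p$,*

$$\varepsilon^*(\ell)=\big(1-e^{-\lambda}\big)(1+o(1)),\tag{9}$$

*and the threshold graph (5) attains this error probability. In particular, for every $x>0$,*

$$1-\varepsilon^*\big(x\sqrt{p/\log p}\big)\to e^{-6/x^2}.$$

*Proof:* See Appendix F. ∎

In [5], the error probability is asymptotic to a sum over the dominant error events. Here such a sum is too large by a factor of order at least $\log p$, because misleading pairs occur in clusters. We compute the mean cluster size and show that the clusters obey a Poisson approximation.

The computation of the cluster size adapts the first-intersection method for random walks in four dimensions, as presented by Lawler [15]. Related methods were used for tree-indexed walks by Le Gall and Lin [16], and by Baran [17] for non-intersection probabilities in $\mathbb Z^8$.

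## V. Extending the Results to Noisy Samples

Suppose that we observe $Y_i=X_i+\sigma W_i$, where the $W_i$ are independent standard Gaussian vectors. We apply (4), (5), and (7) to $Y$, with $r_0^2$ multiplied by $1+2\sigma^2$. We keep the notation $T_{\rm ML}$ for the minimum spanning tree, although it no longer maximizes the likelihood.

**Theorem 4.** *For every fixed $\sigma\ge0$, Theorems 1–3 hold for noisy samples. The constants $c,C$ may depend on $\sigma$, but $\lambda$ is unchanged.*

*Proof:* Appendices A–D and F are written for general $\sigma$. ∎

## VI. Extending the Threshold to Arbitrary Trees

We now remove the prior. For $D>1$, let $\mathcal T_{p,D}$ be the set of trees on $p$ nodes with diameter at least $p^{1/D}$.

**Theorem 5.** *Fix $D>1$ and $\sigma\ge0$.*

*(a) If $n>4D$, then (7), with $R$ depending only on $p,n,D$, satisfies for every $\delta>0$*

$$\max_{T\in\mathcal T_{p,D}}\mathbb P_T\Big(\max_f|\widehat d(f)-d_T(f)|>\delta\operatorname{diam}T\Big)\to0.$$

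*(b) If $n\le4D$, there is $c>0$ such that, for all large $p$ and every estimator $\widetilde d$,*

$$\max_{T\in\mathcal T_{p,D}}\mathbb P_T\Big(\max_f|\widetilde d(f)-d_T(f)|>\tfrac14\operatorname{diam}T\Big)\ge c.$$

*Proof:* See Appendix G. ∎

For example, trees of diameter at least $\sqrt p$ need nine samples in the worst case, one more than a typical tree.

## VII. Reflections

For the model (1), the number of samples needed to learn the large-scale structure depends on the dimension of the tree and does not grow with its size.

Several questions remain. For $n\ge9$ we have the order of the error probability, but not its constant. The error terms in our proof of (9) decay only logarithmically, so a second-order term would be useful at moderate $p$. We expect the threshold to persist for non-Gaussian increments with light tails, but have not proved this. Finally, one may ask what happens when only a subset of the nodes is observed.

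## Appendix A: Conventions and Counting Lemmas

Throughout, $c$ and $C$ are positive constants that depend only on fixed parameters, and $p$ is large. Let $V_r$ be the volume of a ball of radius $r$ in $\mathbb R^n$. Call a pair $f$ *close* if $|X_f|\le r$, and put

$$Q(p,\ell,r):=\mathbb P\big(\text{some pair }f\text{ with }d_T(f)>\ell\text{ is close}\big).$$

We have $\mathbb P(\chi^2_n>x)\le2^{n/2}e^{-x/4}$. Hence, with probability $1-O(p^{-n})$, all edges satisfy $|Y_e|\le r_0$ and all nodes satisfy $\sigma|W_i|\le r_0$. On this event $T\subseteq\widehat G$, and every $f\in\widehat G$ has $|X_f|\le3r_0$. Also $T_{\rm ML}\subseteq\widehat G$, since a minimum spanning tree minimizes the longest edge. Therefore $\varepsilon^*(\ell)$, $\varepsilon_{\rm ML}(\ell)$, and the error probability of $\widehat G$ are all at most

$$Q(p,\ell,3r_0)+Cp^{-n}.\tag{10}$$

We identify a pair of nodes with the path between them. Two paths *meet* if they share a node. They have *type* $(d,k)$ if the shorter has length $d$ and exactly $k$ edges lie on just one of them.

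**Lemma 1.**

*(i) The expected number of paths of length $d$ in $T$ is $\frac12p(d+1)\prod_{j=1}^d(1-j/p)$.*

*(ii) If $N=\sum_fg_f$ with $g_f=g(d_T(f),|X_f|)\ge0$, then $\operatorname{Var}N\le\mathbb E\sum_{f,f'\text{ meet}}g_fg_{f'}$.*

*(iii) The expected number of ordered pairs of meeting paths of type $(d,k)$ is at most $Cpd(k+1)^2\min\{k+1,d\}$.*

*(iv) For such paths, the covariance matrix $\Gamma$ of one coordinate of $(X_f,X_{f'})$ has $\det\Gamma\ge dk/2$. Hence both are close with probability at most $CV_r^2(dk)^{-n/2}$.*

*Proof:* A fixed forest with $m$ edges and component sizes $s_i$ is contained in $T$ with probability $p^{-m}\prod_is_i$ [18]. This gives (i). It also shows that two node-disjoint labelled paths belong to $T$ independently. Their increments are independent too, which gives (ii).

The union of two meeting paths consists of a common segment and four arms of total length $k$. Given $(d,k)$, there are at most $(k+1)(\min\{k,d\}+1)^2$ choices of arm lengths. Each resulting shape has at most $d+k$ edges, so it has at most $p(d+k+1)$ copies in expectation. This gives (iii).

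Let the common segment have length $o\le d$, and let the longer path have length $o+a$. Then $a\ge k/2$ and $\det\Gamma=d(o+a)-o^2\ge da$, which gives (iv). ∎

Let $\mathrm{PGW}(\gamma)$ denote the Galton-Watson tree with Poisson offspring of mean $\gamma$, with independent $\mathcal N(0,I_n)$ increments on its edges. We write $|u|$ for the depth of a node and $|\tau|$ for the number of nodes of a tree. We use three facts about $\tau\sim\mathrm{PGW}(1)$.

- $\mathbb P(|\tau|=s)\asymp s^{-3/2}$. Given $|\tau|=s$, the tree is a uniform tree on $s$ nodes with a uniform root and with its labels removed [20, Sec. 2].
- These conditioned trees can be coupled so that each is a rooted subtree of the next (Luczak and Winkler [19]; see [20, Thm. 2.1]). In particular, $Q$ is nondecreasing in $p$.
- The probability $u_t$ of reaching depth $t$ is at most $2/(t+2)$, because $u_{t+1}=1-e^{-u_t}\le u_t/(1+u_t/2)$.

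**Lemma 2.** *Root $T$ uniformly, and let $T_v$ be the subtree of descendants of $v$. Let $F\ge0$ be a function of a rooted tree and its increments that does not decrease when nodes are added. Then $\mathbb E\sum_vF(T_v)\le Cp\,\mathbb EF(\tau)$.*

*Proof:* By the coupling, the left side is at most $\mathbb E[\sum_vF(\tau_v)\mid p\le|\tau|\le2p]$. The conditioning event has probability at least $c/\sqrt p$. In a depth-first search of $\tau$, the subtree at the $i$th node, given that this node exists, is a copy of $\tau$. The bound is therefore at most $C\sqrt p\;\mathbb E\min\{|\tau|,2p\}\;\mathbb EF(\tau)\le Cp\,\mathbb EF(\tau)$. ∎

## Appendix B: A Converse Based on Cycles

The noise, the vector $X_1$, and any randomness of the estimator are independent of $T$ and its increments. In all converse arguments we condition on them. The estimator is then a function of $x=(X_i-X_1)_i$, and its success event $\mathcal B$ is a set of pairs $(T,x)$.

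Consider the connected graphs $U$ on all $p$ nodes that have exactly one cycle, of length more than $\ell+1$. Call $\mathcal B$ *$\ell$-exclusive* if, for every such $U$ and every $x$, at most one spanning tree $T$ of $U$ has $(T,x)\in\mathcal B$.

The following events are $\ell$-exclusive. To check this, let $T=U-f$ and $T'=U-e$ be distinct spanning trees.

1. The event $T\subseteq\widehat G\subseteq T^\ell$. Indeed, $f\in T'$ but $f\notin T^\ell$.
2. The event $\max_g|\widetilde d(g)-d_T(g)|\le\ell/3$, for $\ell\ge3$. Indeed, $d_T(f)-d_{T'}(f)>\ell-1\ge2\ell/3$.
3. The event $T_{\rm ML}\subseteq T^{\ell/2}$. Some edge $g$ of $T_{\rm ML}$ joins the two components of $U-e-f$. Its paths in $T$ and $T'$ together cover the cycle, so $d_T(g)+d_{T'}(g)>\ell$.

**Lemma 3.** *Let $r,\ell\ge1$, and let $N$ count the close pairs with $d_T(f)\in\mathcal D$, where $\mathcal D\subseteq(\ell,\infty)$. If $\mathcal B$ is $\ell$-exclusive, then*

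$$\mathbb E[N\mathbf 1_{\mathcal B}]\le Ce^{r^2/2}\ell^{-1}\,\mathbb EN.$$

*Proof:* Write $U=T+f$, and sum over the graphs $U$ whose cycle length lies in $\mathcal D+1$. By (2),

$$\mathbb E[N\mathbf 1_{\mathcal B}]=p^{2-p}\sum_U\int\prod_{e\in U}\varphi(x_e)\sum_{f\in\text{cycle}(U)}\frac{\mathbf 1\{|x_f|\le r\}}{\varphi(x_f)}\mathbf 1_{\mathcal B}(U-f,x)\,dx.$$

The inner sum has at most one nonzero term, so it is at most $(2\pi)^{n/2}e^{r^2/2}$. Each $U$ arises from $d_T(f)+1$ pairs $(T,f)$. Thus

$$\mathbb E[N\mathbf 1_{\mathcal B}]\le(2\pi)^{n/2}e^{r^2/2}\,\mathbb E\sum_{d_T(f)\in\mathcal D}\frac{\varphi(X_f)}{d_T(f)+1}=e^{r^2/2}\,\mathbb E\sum_{d_T(f)\in\mathcal D}(d_T(f)+1)^{-1-n/2}.$$

Given $T$, the pair $f$ is close with probability at least $c\,d_T(f)^{-n/2}$. The claim follows. ∎

## Appendix C: Proof of Theorem 1

**Lower bounds.** Let $\ell\le2\sqrt p$ be large. Take $r^2=\log\ell$ and $\mathcal D=(\ell,2\ell]$. Lemma 1 gives $\mathbb EN\asymp p\,r^n\ell^{2-n/2}$ and

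$$\operatorname{Var}N\le C\,\mathbb EN\sum_{k=0}^{4\ell}(k+1)^3\min\{1,r^nk^{-n/2}\}.$$

The sum is $O(r^n\ell^{4-n/2})$ for $n\le7$, $O(r^8\log\ell)$ for $n=8$, and $O(r^8)$ for $n\ge9$. In every case, $\operatorname{Var}N\le C(\mathbb EN)^2/\mu_n(\ell)$. By Lemma 3 and the Cauchy-Schwarz inequality, every $\ell$-exclusive event satisfies

$$\mathbb P(\mathcal B^c)\ge\frac{(\mathbb E[N\mathbf 1_{\mathcal B^c}])^2}{\mathbb EN^2}\ge\frac{(1-C\ell^{-1/2})^2}{1+C/\mu_n(\ell)}.\tag{11}$$

Apply (11) to event 1, and to event 3 with $2\ell$ in place of $\ell$. This proves the lower bounds and the convergence to one for $\ell\ge p^{1/(n+4)}$. Since $\mu_n(p^{1/(n+4)})\to\infty$ and the error probabilities are nonincreasing in $\ell$, smaller $\ell$ are covered too.

**Upper bounds.** We may assume $\mu_n(\ell)<1$. Then $n\ge8$ and $\ell\ge p^{1/(n+4)}$. For $n=8$, use (10) and Proposition 2 of Appendix F. For $n\ge9$, by (10) it suffices to show

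$$Q(p,\ell,r)\le Cp\,r^{n-8}\ell^{2-n/2}\qquad(r\ge1,\ \ell\ge16r^4).\tag{12}$$

Apply Lemma 2 to the indicator that some close pair at distance more than $\ell$ has its path through the root. Split the children of the root at random into two groups. A given such pair is separated with probability at least $1/2$, where the root is counted in both groups. The two resulting trees are independent and dominated by $\mathrm{PGW}(1)$. Hence $Q\le Cp\,Q'$, where

$$Q':=\mathbb P\big(\exists\,u\in\tau,\ v\in\tau':|u|+|v|>\ell,\ |X_u-X_v|\le r\big)$$

and $\tau,\tau'$ are independent $\mathrm{PGW}(1)$ trees started at the origin.

Put $h=\lceil r^2\rceil$ and $\rho=\max\{|X_u|:u\in\tau,\ |u|\le2h\}$. We claim that

$$\mathbb E\rho^n\le Ch^{n/2-1}.\tag{13}$$

Let $A_j$ be the set of nodes whose depth is a multiple of $2^j$ in $[1,2h]$ and that have a descendant $2^j-1$ generations below. Then $\mathbb E|A_j|\le4h\,4^{-j}$. Link each node of $A_j$ to its nearest strict ancestor whose depth is a multiple of $2^{j+1}$. That ancestor is the root or lies in $A_{j+1}$, and the link has length at most $2^{j+1}$. So $\rho$ is at most the sum over $j$ of the largest displacement along a link from $A_j$. By Minkowski's inequality,

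$$(\mathbb E\rho^n)^{1/n}\le C\sum_{2^j\le2h}\big(h\,4^{-j}2^{jn/2}\big)^{1/n},$$

which gives (13) because $n>4$.

Now assign each node $u$ with $|u|<2h$ to the root. Assign any other node to its ancestor at depth $ih$, where $i=\lfloor|u|/h\rfloor-1$. This ancestor lies between $h$ and $2h$ generations above $u$. Define

$$\alpha_0:=\mathbb E(r+\rho)^n\le Cr^n,\qquad\alpha_i:=\mathbb E\big[(r+\rho)^n;\ \tau\text{ reaches depth }h\big]\le Cr^n/h\quad(i\ge1).$$

A pair counted in $Q'$ is assigned to ancestors at depths $ih$ and $jh$ with $(i+j)h>\ell/2$. Their positions differ by at most $r+\rho+\rho'\le(r+\rho)(r+\rho')/r$, where $\rho,\rho'$ now refer to their subtrees. The difference of positions is independent of these subtrees and has density at most $((i+j)h)^{-n/2}$. Each generation has mean size one. Therefore

$$Q'\le C\sum_{(i+j)h>\ell/2}((i+j)h)^{-n/2}\,r^{-n}\alpha_i\alpha_j\le Cr^n\big(h^{-4}\ell^{2-n/2}+h^{-2}\ell^{1-n/2}\big).$$

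Since $\ell\ge h^2$, this proves (12). ∎

## Appendix D: Proof of Theorem 2

Let $x$ and $y$ be the first clean sample and the first observed sample. Let $\mathcal C(h)$ be the least number of $d_T$-balls of radius $h$ that cover $T$, and put

$$\omega(h):=\max\{|y_u-x_v|:d_T(u,v)\le h\}.$$

**Lemma 4.** *Consider a sequence of deterministic trees and numbers $\Delta\ge\operatorname{diam}T$, $1\le h=o(\Delta)$, and $R\to\infty$, with $R^2\log(2\mathcal C(h))=o(\Delta)$. Suppose that $\omega(h)/R\to0$ in probability and $\mathbb P(T\subseteq\widehat G\subseteq T^h)\to1$. Then $\max_f|\widehat d(f)-d_T(f)|/\Delta\to0$ in probability.*

*Proof:* Fix $\eta\in(0,1/2)$. We work on the event that $T\subseteq\widehat G\subseteq T^h$ and $\omega(h)\le\eta R/2$. Write $[a,b]$ for the path in $T$, and $\nu_R(y;W)$ for the count of $y$ along a sequence $W$.

Call $W$ a *chain* if its consecutive nodes are within distance $h$. A chain from $a$ to $b$ crosses the edges of $[a,b]$ for the first time in their natural order. Just after crossing an edge, it is within distance $h$ of the far end of that edge. So $[a,b]$ is matched monotonically to nodes of $W$ within distance $h$, and

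$$\nu_{(1+\eta)R}(x;[a,b])\le\nu_R(y;W),\qquad\nu_R(y;[a,b])\le\nu_{(1-\eta)R}(x;W).\tag{14}$$

Given $u,v$, choose centers $a,b$ of an optimal cover within distance $h$ of them. Any walk in $\widehat G$ from $u$ to $v$ becomes a chain from $a$ to $b$ when these two nodes are appended. Likewise $(u,[a,b],v)$ is a chain from $u$ to $v$. Appending a node raises the count by at most one, and $[u,v]$ is a walk in $\widehat G$. Thus (14) gives

$$\nu_{(1+\eta)R}(x;[a,b])-2\le\frac{2\widehat d(u,v)}{R^2}\le\nu_{(1-\eta)R}(x;[a,b])+2.\tag{15}$$

Along $[a,b]$, the sample $x$ is a Gaussian random walk, so $\nu_R$ is a renewal count. The gaps divided by $R^2$ have uniformly exponential tails, since each block of $\lceil R^2\rceil$ steps has range more than $R$ with probability at least $c$. By Donsker's theorem, their mean tends to the mean time at which the range of Brownian motion reaches one. This mean is $1/2$ [21]. Chernoff's bound now gives, for $R'=(1\pm\eta)R$,

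$$\mathbb P\Big(\big|\tfrac12R'^2\nu_{R'}(x;[a,b])-d_T(a,b)\big|>\eta\Delta\Big)\le2e^{-c_\eta\Delta/R^2}.$$

A union bound over the $\mathcal C(h)^2$ pairs of centers and (15) show that $\max_f|\widehat d(f)-d_T(f)|\le C\eta\Delta$ with probability tending to one. ∎

**Part (a).** By Lemma 2, the expected number of nodes with a descendant $t$ generations below is at most $Cp/t$. Group these nodes by depth modulo $t$. The smallest group, together with the root, is within distance $2t$ of every node. Hence

$$\mathbb E\,\mathcal C(t)\le C(1+p/t^2)\qquad(t>0).$$

In particular, $\operatorname{diam}T\le(2\sqrt p+1)\,\mathcal C(\sqrt p)$ is $O(\sqrt p)$ in probability. Given $T$, the process $x$ is Gaussian with canonical metric $\sqrt{d_T}$. Dudley's entropy bound [22, Cor. 2.2.8] and Jensen's inequality give

$$\mathbb E\,\omega(h)\le C\,\mathbb E\int_0^{\sqrt h}\sqrt{\log(2\mathcal C(s^2))}\,ds+C\sigma\sqrt{\log p}\le C\sqrt{h\log(2+p/h^2)}+C\sigma\sqrt{\log p}.$$

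Take $h=\sqrt p\,(\log p)^{-1/4}$. Then $\mathbb E\,\omega(h)=o(R)$, and $\mathcal C(h)\le\log p$ with probability tending to one. Since $\mu_n(h)\to0$, the upper bounds of Appendix C give $\mathbb P(T\subseteq\widehat G\subseteq T^h)\to1$. Apply Lemma 4 conditionally on $T$, with $\Delta=\max\{\operatorname{diam}T,\sqrt p\}$.

If $T'$ is drawn from the posterior, then $(T',Y)$ has the law of $(T,Y)$. So $\widehat d$ approximates $d_{T'}$ as well, and the triangle inequality completes (a).

**Part (b).** The first claim is (11) for event 2, with $\ell=3\delta\sqrt p$.

For the second, let $N=\sum\varphi(X_f)$, summed over the pairs with $\sqrt p<d_T(f)\le2\sqrt p$. Then $\mathbb EN\asymp p^{2-n/4}$. For meeting paths of type $(d,k)$,

$$\mathbb E[\varphi(X_f)\varphi(X_{f'})\mid T]=(2\pi)^{-n}\det(\Gamma+I)^{-n/2}\le C(d(k+1))^{-n/2}.\tag{16}$$

Since $n\le7$, Lemma 1 gives $\mathbb EN^2\le C(\mathbb EN)^2$.

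Let $\mathbb P'$ be the law on triples $(T,f,X)$ obtained by weighting each such $f$ by $\varphi(X_f)/\mathbb EN$. Its density is proportional to $\prod_{e\in U}\varphi(x_e)$, where $U=T+f$. Hence, given $(U,X)$, the pair $f$ is uniform on the cycle. The integral of this product is $\varphi_m(0)$, where $m>\sqrt p$ is the cycle length. So, given the cycle, the rest of $U$ is a uniform forest rooted on it.

By Wilson's algorithm [23], the path from node $1$ to the cycle is a loop-erased walk on the complete graph. Its length $J$ therefore has mean at most $p/m\le m$. Given this path, node $2$ attaches to a uniform node of the cycle or the path, unless it lies on one of them, which has probability $o(1)$. Thus nodes $1$ and $2$ hang from different cycle nodes with probability at least $\mathbb E'[\frac{m-1}{m+J}]-o(1)\ge\frac12-o(1)$.

In that case the two cycle nodes form a uniform pair. The shorter arc between them has length in $[m/6,m/3]$ with probability $\frac13-o(1)$. Given such a $U$ and given $X$, the distance $d_T(1,2)$ takes two values that differ by at least $m/3$, each with probability at least $1/6$.

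The event $\mathcal A=\{|\widetilde d(1,2)-d_T(1,2)|\ge\sqrt p/6\}$ therefore has $\mathbb P'(\mathcal A)\ge\frac1{36}-o(1)$. Finally, $\mathbb P'(\mathcal A)=\mathbb E[N\mathbf 1_{\mathcal A}]/\mathbb EN\le C\sqrt{\mathbb P(\mathcal A)}$. ∎

## Appendix E: Proof of Proposition 1

Write $X_i=sg+Z_i$, where $g\sim\mathcal N(0,I_n)$ is independent of $Z_i=X_i-X_1$. Let $\bar g$ be the projection of $g$ orthogonal to the all-ones vector. Let $\Pi$ be the projection orthogonal to both $g$ and the all-ones vector.

If $\widehat\rho_{ij}$ is the sample correlation, then $1-\widehat\rho_{ij}^{\,2}$ is the squared sine of the angle between the centered vectors. Hence, almost surely,

$$s^2|\bar g|^2(1-\widehat\rho_{ij}^{\,2})\to|\Pi Z_i-\Pi Z_j|^2.$$

These limits are almost surely distinct, so $T_{\rm CL}$ is eventually the minimum spanning tree of the points $\Pi Z_i$. Given $g$ and $T$, these points are distributed as the data from $n-2$ samples. ∎

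## Appendix F: Proof of Theorem 3

Here $n=8$. The main step is the following estimate, whose leading term does not depend on $r$.

**Proposition 2.** *Fix $K\ge1$. Uniformly for $K^{-1}\sqrt{p/\log p}\le\ell\le K\sqrt p$ and $1\le r\le K\log p$,*

$$Q(p,\ell,r)=1-e^{-\lambda}+o(\lambda).$$

In this range, $\lambda\asymp p/(\ell^2\log p)$, so $c/\log p\le\lambda\le C$.

The proposition implies the theorem. The upper bound in (9) follows from (10). For the lower bound, apply Lemma 3 with $r=1$ and $\mathcal D=(\ell,\infty)$. Since $\mathbb EN\le Cp/\ell^2$, every estimator has error probability at least

$$\mathbb P(N>0)-\mathbb E[N\mathbf 1_{\mathcal B}]\ge Q(p,\ell,1)-Cp/\ell^3=1-e^{-\lambda}-o(\lambda).$$

Smaller values of $\ell$ follow by monotonicity, on letting $K\to\infty$. We now prove the proposition in four steps.

**Step 1: Randomizing the size.** Let $m_0=\lceil(\log p)^{10}\rceil$ and $q=m_0/p$. Mark each node of a $\mathrm{PGW}(1)$ tree independently with probability $q$. Let $\widetilde T$ be this tree conditioned to have exactly $m_0$ marks. Given its size, $\widetilde T$ is a uniform tree, and

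$$\mathbb P(|\widetilde T|=s)\propto\mathbb P(|\tau|=s)\binom s{m_0}(1-q)^s.$$

Without the first factor, $s+1$ would be a sum of $m_0+1$ independent geometric variables of mean $1/q$. The first factor increases probabilities by at most $Cp^{3/2}$. Chernoff's bound gives

$$\mathbb E\Big[|\widetilde T|^4;\ \big||\widetilde T|/p-1\big|>1/\log p\Big]=O(p^{-10}).\tag{17}$$

Now $Q$ is monotone in $p$, and replacing $p$ by $p(1\pm2/\log p)$ changes $\lambda$ by $o(\lambda)$. It therefore suffices to prove the proposition for $\widetilde T$. Below, $d(\cdot,\cdot)$ is the distance in $\widetilde T$.

Let the *skeleton* $\mathcal S$ be the union of the paths from the root to the marks. The *bush* $\tau_a$ consists of $a\in\mathcal S$ and all nodes whose nearest skeleton node is $a$. By Poisson thinning, given $\mathcal S$ the bushes are independent $\mathrm{PGW}(\gamma)$ trees. Here $\gamma$ is the probability that a $\mathrm{PGW}(1)$ tree has no mark, so $\gamma=(1-q)e^{\gamma-1}$. Conditioning on $\mathcal S$ does not include its increments. Put

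$$h:=\frac1{1-\gamma}\sim\frac1{\sqrt{2q}}\asymp\frac{\sqrt p}{(\log p)^5},\qquad h_-:=\frac h{(\log p)^{20}},\qquad h_+:=20h\log p=o(\ell).$$

Some bush has height more than $h_+$ with probability at most $\gamma^{h_+}\mathbb E|\widetilde T|=O(p^{-19})$. Finally, define

$$L:=\frac{V_r\log h}{192\pi^4}\le C(\log p)^9,\qquad w(d):=\frac{V_r(2\pi d)^{-4}}L=\frac{12}{d^4\log h}.$$

The number $L$ will be the mean size of a cluster of close pairs.

**Step 2: Exploring a bush.** Condition on $\mathcal S$, and fix $a,b\in\mathcal S$ at distance $m\ge\ell/2$. Depths are now measured within bushes. Let $N_{ab}$ count the close pairs $(u,v)\in\tau_a\times\tau_b$ with $|u|,|v|\ge h_-$.

Generate the children of each bush node as a Poisson process of rate $\gamma$ on $[0,1]$, and call the arrival times *ranks*. Reveal everything outside $\tau_b$, including $X_b$. Then explore $\tau_b$ depth first, in order of rank. On reaching $v$, let $G_b(v)$ be the conditional expected number of pairs counted in $N_{ab}$ whose second node is $v$ or comes later. Define $G_a(u)$ symmetrically.

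To make $G_b(v)$ explicit, let $v_j$ be the $j$th ancestor of $v$, let $U_j$ be the rank of $v_{j-1}$, and set $U_0=0$. The unexplored children of $v_j$ form a Poisson process on $(U_j,1]$. Put $\psi_s(z):=\int_{|z'|\le r}\varphi_s(z'-z)\,dz'$. Then $G_b(v)$ is the number of counted pairs that contain $v$, plus

$$\sum_{u'\in\tau_a}\ \sum_{j=0}^{|v|}\ \sum_{s\ge1}(1-U_j)\,\gamma^s\,\psi_s(X_{u'}-X_{v_j}),\tag{18}$$

where the sum is restricted to $|u'|\ge h_-$ and $|v|-j+s\ge h_-$.

Let $g>0$. Stopping at the first $v$ with $G_b(v)\ge g$ gives

$$\mathbb P\big(\exists v:G_b(v)\ge g\ \big|\ \text{outside of }\tau_b\big)\le g^{-1}\,\mathbb E[N_{ab}\mid\text{outside of }\tau_b].\tag{19}$$

Stopping at the first $v$ that belongs to a counted pair and has $G_b(v)\le g$ gives

$$\mathbb E\,\#\{\text{counted pairs }(u,v):G_b(v)\le g\}\le g\,\mathbb P(N_{ab}>0).\tag{20}$$

Next we describe the two bushes as seen from a close pair. Let $\mathbb P^\circ$ be the law with the following independent ingredients:

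- The depths $|u|$ and $|v|$ each take the value $i\ge0$ with probability $\gamma^i/h$.
- The two ancestral lines carry standard Gaussian increments and uniform ranks.
- Each node of these lines, including $u$ and $v$, is the root of a further $\mathrm{PGW}(\gamma)$ *side tree*.
- The vector $X_u-X_v$ is uniform in the ball of radius $r$.

Apply Mecke's formula for Poisson processes along both lines, and change variables from $X_a-X_b$ to $X_u-X_v$. For every translation-invariant $F\ge0$, this gives

$$\mathbb E\sum_{(u,v)\text{ close}}F=h^2V_r\,\mathbb E^\circ\big[F\,\varphi_m(X_a-X_b)\big]=Lh^2w(m)\,\mathbb E^\circ\big[F\,e^{-|X_a-X_b|^2/(2m)}\big].\tag{21}$$

The exponential factor is at most one. It tends to one in probability, uniformly in $m$, because $\mathbb E^\circ|X_a-X_b|^2\le C(h+r^2)=o(m)$.

**Step 3: The size of a cluster.** We prove that, for each fixed $\eta\in(0,1)$,

$$\mathbb E^\circ G_b(v)\le(1+o(1))L,\qquad\mathbb P^\circ\big(G_b(v)<(1-\eta)L\ \big|\ |u|,|v|\ge2h_-\big)\le p^{-c_\eta}.\tag{22}$$

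Under $\mathbb P^\circ$, the mean number of nodes of $\tau_a$ at distance $i$ from $u$ is $(i+1)\gamma^i$. The mean number of nodes of $\tau_b$ at distance $j$ from $v$ that do not precede $v$ is at most $(1+j/2)\gamma^j$. Two such nodes are close with probability at most $V_r(2\pi(i+j))^{-4}$. Since $\sum_{k\ge1}\gamma^k/k=\log h$,

$$\mathbb E^\circ G_b(v)\le1+\frac{V_r}{16\pi^4}\sum_{k\ge1}\gamma^k\,\frac{k^3/12+O(k^2)}{k^4}=L+O(V_r).$$

This is the first claim.

For the second, condition on depths $|u|,|v|\ge2h_-$, and fix an integer $A\ge4$. Consider the powers $t$ of $A$ with $r^2\le t\le h_-/A$. Their number is $J\sim\log h/\log A$.

Let $u_i$ be the $i$th ancestor of $u$. Let $G^{(t)}$ be the part of (18) in which $u'$ lies at depth $s'$ in the side tree of $u_i$, and $i,j,s,s'$ all belong to $(t,At]$. These parts are disjoint, and they satisfy the depth restrictions in (18).

Let $\mathcal H_t$ be generated by $X_u-X_v$ and by the increments, ranks, and side trees with index at most $t$. Then $G^{(t)}$ is $\mathcal H_{At}$-measurable, and $z_t:=X_{u_t}-X_{v_t}$ is $\mathcal H_t$-measurable. We have

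$$\mathbb E^\circ[G^{(t)}\mid\mathcal H_t]=\frac12\sum_{i,j,s,s'\in(t,At]}\gamma^{s+s'}\psi_{i+j+s+s'-2t}(z_t).$$

Group the terms by $k=i+j+s+s'-2t$, and keep those with $t<k\le At$. For each such $k$:

- there are at least $\frac16k^3(1-15t/k)$ terms;
- $\gamma^{s+s'}\ge1-2h_-/h\ge1-t/k$;
- $\psi_k(z)\ge V_r(2\pi k)^{-4}\big(1-(|z|^2+t)/k\big)$, since $r^2\le t$.

Multiplying these bounds and summing over $k$ gives

$$\mathbb E^\circ[G^{(t)}\mid\mathcal H_t]\ge\frac{V_r}{192\pi^4}\Big(\log A-18-\frac{|z_t|^2}t\Big).\tag{23}$$

The vectors $(z_t-(X_u-X_v))/\sqrt t$ are centered Gaussian. At $t=A^i$ and $t=A^j$ their covariance is $2A^{-|i-j|/2}I_8$, so the joint covariance has operator norm at most $6$. A chi-square tail bound gives $\sum_t|z_t|^2/t\le C_0J$ outside an event of probability $e^{-J}$, where $C_0$ is absolute.

Moreover, $G^{(t)}$ is at most $V_rt^{-4}(At)^2$ times the number of admissible $u'$. These nodes lie in at most $At$ generations of at most $At$ independent side trees. The total size of each generation has second moment at most $2(At)^2$. Hence $\mathbb E^\circ[(G^{(t)})^2\mid\mathcal H_t]\le2A^8V_r^2$. Applying $e^{-x}\le1-x+x^2/2$ for $x\ge0$ at successive scales gives

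$$\mathbb P^\circ\Big(\sum_tG^{(t)}\le\sum_t\mathbb E^\circ[G^{(t)}\mid\mathcal H_t]-JV_r\Big)\le e^{-J/(4A^8)}.$$

Outside the two exceptional events, (23) yields $G_b(v)\ge V_rJ(\log A-C_1)/(192\pi^4)$, where $C_1$ is absolute. Taking $A$ large proves (22).

Call a close pair *regular* if $|u|,|v|\ge2h_-$ and $G_a(u),G_b(v)\ge(1-\eta)L$. Under $\mathbb P^\circ$, the pair $(u,v)$ is irregular with probability $O((\log p)^{-20})=o(1/L)$. By (21),

$$\mathbb E\,\#\{\text{irregular close pairs}\}=o(h^2w(m)).\tag{24}$$

By (19), (21), and (24), a close pair exists with probability at most $((1-\eta)^{-1}+o(1))h^2w(m)$.

In the other direction, the two parts of (22) imply that $G_b(v)/L\to1$ in $\mathbb P^\circ$-probability. Then (20) with $g=(1+\eta)L$, together with (21), gives $\mathbb P(N_{ab}>0)\ge((1+\eta)^{-1}-o(1))h^2w(m)$. Since $\eta$ is arbitrary, a close pair exists with probability $(1+o(1))h^2w(m)$.

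Now fix $\eta=1/2$, and let $I_{ab}$ indicate that a regular pair exists. By (24), uniformly in $a$ and $b$,

$$\mathbb E[I_{ab}\mid\mathcal S]=(1+o(1))\,h^2w(d(a,b)).\tag{25}$$

**Step 4: Poisson approximation.** Let $\ell'\in\{\ell,\ell-2h_+\}$. Let $I=\sum I_{ab}$, summed over the unordered skeleton pairs with $d(a,b)>\ell'$, and put $\Lambda=\mathbb E[I\mid\mathcal S]$. We show that

$$\mathbb P(I=0)=e^{-\lambda}+o(\lambda).\tag{26}$$

With sums over the paths of $\widetilde T$ longer than $\ell'$, define

$$M:=\sum_fw(d(f)),\qquad B:=\sum_{f,f'\text{ meet}}w(d(f))\,w(d(f')).$$

For $s\sim p$, Lemma 1(i) and $\log h\sim\frac12\log p$ give

$$\mathbb E\big[M\,\big|\,|\widetilde T|=s\big]\sim\frac{12}{\log h}\sum_{d>\ell'}\frac{p\,e^{-d^2/(2p)}}{2d^3}\sim\lambda.$$

The longer of two paths of type $(d,k)$ has length at least $\max\{d,k/2\}$. So Lemma 1(iii) gives

$$\mathbb EB\le\frac{Cp}{(\log p)^2}\sum_{d>\ell'}\sum_{k\ge0}\frac{d(k+1)^2\min\{k+1,d\}}{d^4\max\{d,k\}^4}\le\frac{Cp}{\ell^2(\log p)^2}=o(\lambda).$$

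By Lemma 1(ii) and (17), $\mathbb EM=\lambda+o(\lambda)$ and $\mathbb E(M-\lambda)^2=o(\lambda)$.

Let $M_{ab}$ be the part of $M$ that comes from nodes of depth at most $h_+$ in $\tau_a$ and $\tau_b$. Then $M_{ab}=(1+o(1))w(d(a,b))Z_aZ_b$, where $Z_a$ counts these nodes in $\tau_a$ and has mean $(1+o(1))h$. By (25), $\mathbb E[M_{ab}\mid\mathcal S]\sim\mathbb E[I_{ab}\mid\mathcal S]$.

Unless some bush is higher than $h_+$, the difference $M-\sum M_{ab}\ge0$ involves only paths with length in $(\ell',\ell'+2h_+]$. Its mean is therefore $o(\lambda)$. It follows that $\mathbb E\big|\Lambda-\mathbb E[M\mid\mathcal S]\big|=o(\lambda)$. Taylor's formula then gives

$$\mathbb E\Lambda=\lambda+o(\lambda),\qquad\mathbb Ee^{-\Lambda}=e^{-\lambda}+o(\lambda).\tag{27}$$

Given $\mathcal S$, the variable $I_{ab}$ depends only on $\tau_a$, $\tau_b$, and the increments along $[a,b]$. It is thus independent of the family of all $I_{a'b'}$ for which $[a',b']$ does not meet $[a,b]$. The Chen-Stein bound [24, Thm. 1] gives $|\mathbb P(I=0\mid\mathcal S)-e^{-\Lambda}|\le b_1+b_2$, where

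$$b_1=\sum_{\text{meeting}}\mathbb E[I_{ab}\mid\mathcal S]\,\mathbb E[I_{a'b'}\mid\mathcal S],\qquad b_2=\sum_{\text{meeting, distinct}}\mathbb E[I_{ab}I_{a'b'}\mid\mathcal S].$$

The mean of $Z_aZ_bZ_{a'}Z_{b'}$ is at least the product of the four means, even when indices coincide. Hence $\mathbb Eb_1\le C\,\mathbb EB=o(\lambda)$.

For $b_2$, name the nodes so that $b\notin\{a',b'\}$ and $b'\notin\{a,b\}$. Apply (19) with $g=L/2$, first to $\tau_{b'}$ and then to $\tau_b$:

$$\mathbb E[I_{ab}I_{a'b'}\mid\mathcal S]\le\frac2L\,\mathbb E[I_{ab}N_{a'b'}\mid\mathcal S]\le\frac4{L^2}\,\mathbb E[N_{ab}N_{a'b'}\mid\mathcal S].$$

Two paths counted in the last product meet. They have $k\ge h_-$, since the edges of the first inside $\tau_b$ are not on the second. By Lemma 1(iii) and (iv),

$$\mathbb Eb_2\le\frac{CpV_r^2}{L^2}\sum_{d>\ell'}\sum_{k\ge h_-}\frac{dk^2\min\{k,d\}}{(dk)^4}\le\frac{Cp\log(\ell/h_-)}{\ell^2(\log p)^2}=O\Big(\lambda\,\frac{\log\log p}{\log p}\Big).$$

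Together with (27), this proves (26).

To finish, if $I>0$ for $\ell'=\ell$, then some pair at distance more than $\ell$ is close. Conversely, such a pair forces $I>0$ for $\ell'=\ell-2h_+$, unless it is irregular or some bush is higher than $h_+$. By (24), (25), and (27), these exceptions have probability $o(\lambda)$. ∎

## Appendix G: Proof of Theorem 5

**Part (a).** Choose $4/n<\alpha<\alpha'<1/D$, and set $h=p^\alpha$ and $R^2=p^{\alpha'}$. For every tree, a union bound shows that some pair at distance more than $h$ has $|X_f|\le3r_0$ with probability at most $Cp^2(h^{-1}\log p)^{n/2}=o(1)$. As in (10), $T\subseteq\widehat G\subseteq T^h$ with probability tending to one. Another union bound gives $\omega(h)\le C\sqrt{h\log p}=o(R)$ with probability tending to one. Since $\mathcal C(h)\le p$, Lemma 4 applies with $\Delta=\operatorname{diam}T$ to every sequence of trees in $\mathcal T_{p,D}$.

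**Part (b).** Fix $\kappa\in(1,D)$. Let $\Delta=\lceil p^{1/D}\rceil$ and $M=\lfloor c_0p\rfloor$.

We build a rooted tree, called a *crown*, with $M$ leaves at depth $\Delta$. Let $b_s$ be the largest power of two not exceeding $(s+1)^\kappa$. For $0\le s<\Delta$, the nodes at height $s$ above the leaves are the consecutive blocks of $b_s$ leaves, the last block possibly shorter. Each block is joined to the block containing it at the next height, and the blocks at height $\Delta-1$ are joined to the root. Since $\kappa>1$, a crown has at most $C_\kappa M+\Delta+1\le p/5$ nodes if $c_0$ is small.

Take four crowns $A_1,A_2,B_1,B_2$. Identify the roots of $A_1$ and $A_2$, and likewise those of $B_1$ and $B_2$. Attach all unused nodes as leaves of the first root. This gives a forest $F$ with two components. Let $\mathcal E_i$ be the set of pairs formed by a leaf of $A_i$ and a leaf of $B_i$. Let $T=F+e$, where $e$ is uniform in $\mathcal E_1\cup\mathcal E_2$. Each such tree has diameter $d:=4\Delta+1$.

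Let $\mathcal B$ be the event that all errors are at most $d/4$. If $e$ and $f$ lie in different classes, then $f$ has length $d$ in $F+e$ and length $1$ in $F+f$. So the same data cannot give success for both trees.

Put $N=\sum\varphi(X_f)$, summed over the class that does not contain $e$. The weight $\varphi(x_e)\varphi(x_f)\prod_{g\in F}\varphi(x_g)$ is symmetric in $e$ and $f$. Hence $\mathbb E[N\mathbf 1_{\mathcal B}]\le\frac12\mathbb EN$, and

$$\mathbb P(\mathcal B^c)\ge\frac{(\mathbb EN)^2}{4\,\mathbb EN^2}.$$

It remains to bound the second moment. Draw $f,f'$ independently and uniformly from the class that does not contain $e$. Let $s$ and $t$ be the heights of the common ancestors of their ends in the two crowns. Their paths share $d-s-t$ edges, so $\det(\Gamma+I)\ge(d+1)(s+t+1)$. Also $\mathbb E\varphi(X_f)=(2\pi(d+1))^{-n/2}$. By the identity in (16) and $n/2\le2D$,

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\mathbb E\Big(\frac{d+1}{s+t+1}\Big)^{2D}.$$

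For $j<\Delta$, we have $\mathbb P(\max\{s,t\}\le j)\le(j+1)^{2\kappa}/M^2$. Splitting $\max\{s,t\}+1$ into dyadic ranges bounds the last expectation by

$$C+\frac{C\Delta^{2D}}{M^2}\sum_{i\ge0}2^{2i(\kappa-D)}\le C.$$

Thus $\mathbb P(\mathcal B^c)\ge c$ on average over $e$, and so for at least one tree. ∎
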